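# Exact Minimization of a Product of Two Positive Cut Energies on a Planar Graph in Time $2^{n^{o(1)}}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize over the unit cube a product of two positive convex functions, each an affine function plus a weighted total variation along the edges of one planar graph with $n$ vertices. Such functions describe cuts in a planar network with arbitrarily many sources and sinks. We prove that the outcome set has at most
$$2^{\exp(O(\sqrt{\log n\log\log n}))}=2^{n^{o(1)}}$$
vertices, whatever the weights. The planar separator theorem gives only $2^{O(\sqrt n)}$. Branch and bound with chords and tangents therefore solves the problem exactly with $2^{n^{o(1)}}$ minimum cut computations. For rational data the problem is not NP-hard unless the exponential time hypothesis fails. The vertex bound extends to any fixed number of factors. It needs planarity: on the eight-neighbour grid there can be $2^{\Omega(\sqrt n)}$ vertices.

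**Keywords:** Global optimization, convex multiplicative programming, parametric minimum cut, planar graphs, branch and bound

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices. We are concerned with the problem

$$(SP_G)\qquad \begin{cases}\text{global min} & f_1(x)f_2(x)\\ \text{s.t.} & x\in[0,1]^V,\end{cases}$$

where

$$f_i(x)=w^i_0+\sum_{v\in V}w^i_vx_v+\sum_{uv\in E}\big[c^i_{uv}(x_u-x_v)^++c^i_{vu}(x_v-x_u)^+\big].\tag{1}$$

The $w^i_v$ are arbitrary reals, the $c^i_{uv}$ are nonnegative, and each $f_i$ is assumed positive on the cube. The factors are convex. Up to a constant, their values at 0-1 points are the capacities of $s$–$t$ cuts in a network where $s$ and $t$ may be joined to every vertex of $G$. When $G$ is the pixel grid, they are the usual energies of binary image segmentation [11].

Minimizing a product of two positive functions is NP-hard even for linear factors on a polytope (Matsui [13]). Approximation schemes were given by Kern and Woeginger [10] and, for cuts among other structures, by Goyal et al. [7]. Exact methods include the parametric simplex method of Konno and Kuno [12] and the branch and bound method of Wu, Gao and Ouyang [19]. The latter only minimizes weighted sums of the factors, with weights normal to a chord of the outcome curve. For $(SP_G)$ each of its subproblems is thus a minimum cut problem. Its convergence is proved in [19], but its iterations are not bounded there. The chord rule goes back to Eisner and Severance [4] (see also [3]), and its cost is controlled by the number of vertices of the outcome set. This is the number of linear pieces in a parametric minimum cut problem.

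That number is linear under the monotonicity assumption of Gallo et al. [6], which fails for general weights. Without it the number can be exponential (Carstensen [2]). If the whole network is planar, with $s$ and $t$ on one face, then cuts are paths in the dual graph. The maximum is then $n^{\Theta(\log n)}$, by Gusfield [8] and Gajjar and Radhakrishnan [5]. The terms $w_v^ix_v$ in (1) destroy this duality. For planar $G$ the best bound we know is $2^{O(\sqrt n)}$, obtained by fixing the values on a separator and recursing.

In this article we lower the exponent $\sqrt n$ to $n^{o(1)}$ for every planar $G$ (Theorem 9). We show that a minimum cut is determined by $n^{o(1)}$ rounds of linear comparisons. That few rounds imply few breakpoints is an idea of Mulmuley [16].

Several other ingredients are known. Solving a region under two extreme boundary conditions rests on Topkis [18] and is used for cuts by Shekhovtsov and Hlaváč [17]. Cycle separators underlie the nonparametric algorithm of Borradaile et al. [1]. Our base case combines the duality of Miller and Naor [15] with the doubling argument of [8]. The step we believe to be new is the splitting of a face in Section 3.4. It replaces the contents of a face by two independent copies. The graph grows, but the vertices whose bounds $0\le x_v\le1$ still matter acquire much shorter separators.

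Section 2 passes to the outcome space and defines comparison schemes. Section 3 constructs a scheme for planar graphs. Section 4 bounds the outcome set and the branch and bound algorithm. Section 5 gives a nonplanar example, and Section 6 says what remains open. Logarithms are to base 2.

## 2 The problem in the outcome space

An *energy* is a function $F:R^V\to R$ of the form (1) without constant term. We write $w_v,c_{uv}$ for its weights. The following facts are checked term by term.

- $F$ is positively homogeneous and subadditive, and $F(x+\tau\mathbf 1)=F(x)+\tau\sum_v w_v$.
- $F(x\vee y)+F(x\wedge y)\le F(x)+F(y)$.
- If $\psi,\chi:R\to R$ are nondecreasing and are applied coordinatewise, then

$$F(\psi(x)+\chi(x))=F(\psi(x))+F(\chi(x)).\tag{2}$$

Let $f=(f_1,\dots,f_p)$ consist of $p\ge2$ functions of the form (1). Its outcome set is
$$Y=f([0,1]^V)+R^p_+ .$$

**Theorem 1** $Y=\operatorname{conv}f(\{0,1\}^V)+R^p_+$. If the $f_i$ are positive on the cube, their product is minimized at a 0-1 point whose image is a vertex of $Y$.

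**Proof** The set $Y$ is convex because the $f_i$ are convex. By (2), $f(x)=\int_0^1f(\mathbf 1_{\{x>\tau\}})\,d\tau$ on the cube, which gives the first statement. The second holds because $y_1\cdots y_p$ is nondecreasing and quasi-concave on the positive orthant. □

A *scheme of cost $R$* is a deterministic procedure that knows the graph but not the weights. It works in at most $R$ rounds. In each round it writes down at most $2^R$ linear forms in the weights and is told their signs. The forms may depend on earlier answers, and all other computation is free. At the end it names a 0-1 minimizer of the energy. Schemes are only a counting device and will never be run.

A scheme may be applied to an auxiliary energy whose weights are known linear forms in the original ones. We use three evident rules.

**(S1)** The costs of schemes run one after another add up.

**(S2)** Running $k$ schemes of cost $R$ side by side costs $R+\lceil\log k\rceil$.

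**(S3)** Finding the best of $k$ known vectors costs at most $2\lceil\log k\rceil$.

**Theorem 2** If the energies on $G$ have a scheme of cost $R$, then $Y$ has at most $2^{(p-1)R(R+2)}$ vertices.

**Proof** Apply the scheme to $\sum_i\lambda_if_i$, without its constant, for $\lambda>0$ with $\sum_i\lambda_i=1$. Every queried form is affine in $\lambda$. A list of $k$ affine forms has at most $(2k+1)^{p-1}$ sign patterns on a space of dimension $p-1$. Hence there are at most $2^{(p-1)R(R+2)}$ sequences of answers, and at most that many outputs. Each vertex of $Y$ is the unique minimizer of $\lambda^Ty$ on $Y$ for some such $\lambda$, so it is the image of an output. □

## 3 A comparison scheme for planar graphs

### 3.1 Skeletons and free vertices

In this section graphs are connected and drawn on the sphere. They may have parallel edges and edges of weight zero. The *size* of a graph is its number of edges. Some vertices may be *pinned*, that is, have a prescribed value 0 or 1. An *instance* asks for a minimizer of $F$ among the 0-1 vectors that respect the pins.

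We say that $F$ is *free off* a set $Z\subseteq V$ if $F(y)\ge0$ for every $y\in R^V$ that vanishes on $Z$. By (2) it suffices to check this for $y=\pm\mathbf 1_A$ with $A\cap Z=\emptyset$. The name is explained by the next theorem: the bounds $0\le x_v\le 1$ are redundant outside $Z$.

**Theorem 3** Let $F$ be free off $Z$, and let $y$ be an integer vector with values 0 and 1 on $Z$. Its truncation $\bar y=(y\vee\mathbf 0)\wedge\mathbf 1$ satisfies $F(\bar y)\le F(y)$.

**Proof** Both $\bar y$ and $y-\bar y$ are nondecreasing functions of $y$, so $F(y)=F(\bar y)+F(y-\bar y)$. The vector $y-\bar y$ vanishes on $Z$. □

A *skeleton* of an instance is a simple 2-connected subgraph $\Gamma$ that contains all pinned vertices and such that $F$ is free off $V(\Gamma)$. Schemes are told the drawing, the pins and the skeleton.

Each face of $\Gamma$ is bounded by a cycle $D$. The *medium* of the face consists of the vertices and edges of $G$ lying in the open face. Let $H$ be the sum of their terms in $F$. It is a function of the inner vertices and of $V(D)$, and it is nonnegative whenever the values on $D$ are zero.

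Let $R(W,N)$ be the least cost that suffices for all instances of size at most $N$ whose skeleton is a single cycle with at most $W$ vertices. Such an instance has two media, one on each side of the cycle.

### 3.2 A short skeleton

**Theorem 4** $R(W,N)=O(W\log W+\log N)$.

**Proof** Fix 0-1 values on the cycle $D$ that respect the pins. The two media are then independent. By Theorem 3 we may minimize each of them over all integer values of its inner vertices.

Consider one medium. Choose a forest that joins every inner vertex to $D$ by a unique path. Each $y_v$ is then a value on $D$ plus a sum of differences along forest edges. Substituting this in the terms $w_vy_v$ gives
$$H(y)=L(y|_D)+\sum_{uv}\big[\ell_{uv}(y_u-y_v)^++\ell_{vu}(y_v-y_u)^+\big].$$
Here the sum runs over the edges of the medium and $L$ is linear. The $\ell_{uv}$ are linear forms in the weights, with $\ell_{uv}+\ell_{vu}=c_{uv}+c_{vu}\ge0$.

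Form the dual digraph whose nodes are the faces of $G$ on this side of $D$. Give the length $\ell_{uv}$ to the arc that crosses $uv$ with $u$ on its left. An integer vector $y$ puts the flow $(y_u-y_v)^+$ on this arc. Differences sum to zero around each face, so the supplies and demands of this flow are integers determined by $y|_D$. The total supply is at most $W$.

Conversely, take a nonnegative integer flow with these supplies and demands. Cancel flow on opposite arcs, which does not increase the length. Since the region is a disc, the result comes from an integer vector $y$ with the given values on $D$.

Applying this with zero values on $D$ shows that no closed walk has negative length. Hence some cheapest flow consists of shortest paths that pair the units of supply with the units of demand.

A shortest walk with at most $2^{j+1}$ arcs is the best concatenation of two shortest walks with at most $2^j$ arcs. All shortest paths are therefore found in $O(\log N)$ rounds of $N^{O(1)}$ comparisons. There are at most $2^W(W!)^2$ choices of values on $D$ and pairings in the two media. For each choice form the integer vector and truncate it. Then select the best by (S3). □

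### 3.3 Reduction to a separating cycle

**Theorem 5** Let $C\subseteq V$. For $\kappa=0,1$, suppose we know a 0-1 minimizer $x^\kappa$ of $F$ subject to $x=\kappa$ on $C$ and to the pins outside $C$. Then, without further comparisons, the instance reduces to one on the same graph that is free off $C$ and has pins only in $C$.

**Proof** By submodularity, $x^0\wedge x^1$ and $x^0\vee x^1$ are also minimizers for $\kappa=0$ and $\kappa=1$. So assume $x^0\le x^1$.

Let $x$ be feasible for the instance. Since $x\wedge x^0$ is feasible for the problem defining $x^0$,
$$F(x\vee x^0)\le F(x)+F(x^0)-F(x\wedge x^0)\le F(x).$$
In the same way, taking the meet with $x^1$ does not increase $F$. Both operations preserve all pins. Thus some minimizer lies between $x^0$ and $x^1$.

Fix every vertex at which $x^0$ and $x^1$ agree. On 0-1 vectors, an edge from a fixed vertex to another vertex $v$ contributes an affine function of $x_v$. Absorb its linear part in $w_v$ and drop the constants. Keep the fixed vertices and their edges in the graph, unpinned and with weight zero. Call the resulting energy $F'$.

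It remains to check that $F'$ is free off $C$. For a set $A$ of non-fixed vertices outside $C$,
$$F'(\mathbf 1_A)=F(x^0+\mathbf 1_A)-F(x^0)\ge0,$$
$$F'(-\mathbf 1_A)=F'(\mathbf 1-\mathbf 1_A)-F'(\mathbf 1)=F(x^1-\mathbf 1_A)-F(x^1)\ge0 .$$
Adding fixed vertices to $A$ changes neither value. □

We use the cycle separator theorem of Miller [14] in the following form. *Let $\Gamma$ be a 2-connected plane graph with at most $M$ vertices, with faces of length at most $d$, and with nonnegative masses on its vertices. Then $\Gamma$ has a simple cycle with at most $4\sqrt{dM}$ vertices such that each of its two open sides carries at most $2/3$ of the total mass.*

**Theorem 6** Suppose an instance of size at most $N$ has a skeleton $\Gamma$ with at most $M$ vertices and faces of length at most $d\le M$. Then it has a scheme of cost
$$O(\log M)\cdot\big(1+R(4\sqrt{dM},N)\big).$$

**Proof** We recurse on the number of unpinned vertices of $\Gamma$.

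If there are none, the media are independent, and there are at most $2M$ of them. Each medium with its boundary cycle is an instance of cost at most $R(d,N)\le R(4\sqrt{dM},N)$. Apply (S2).

Otherwise give mass 1 to the unpinned vertices of $\Gamma$ and mass 0 to the others. Let $C$ be Miller's cycle. No edge of $G$ joins its two open sides, so each of $x^0,x^1$ in Theorem 5 can be computed one side at a time. For a given side, pin $C$ to $\kappa$, overriding any old pins on $C$, and pin to 0 all unpinned vertices of $\Gamma$ on the other side.

This gives four instances with the same energy and skeleton. Each has at most $2/3$ as many unpinned skeleton vertices. Solve them side by side. Theorem 5 then leaves an instance with skeleton $C$. One level of the recursion thus adds $2+R(4\sqrt{dM},N)$ to the cost, and there are $O(\log M)$ levels. □

### 3.4 Splitting a face

Theorem 6 gains nothing when the skeleton is a single cycle, because its two faces are long. We now shorten them.

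Let $D$ bound a face of the skeleton, with length $m>16$ and medium $H$. Let $\omega$ be the sum of $w_v$ over its inner vertices. Choose $a,b\in V(D)$ dividing $D$ into paths $D_1,D_2$, each with at least $m/4$ edges. Choose $\kappa\in\{0,1\}$ consistent with any pins at $a$ and $b$. The *split* $(a,b,\kappa)$ changes the instance as follows.

1. Remove the medium and draw a path $a,t,b$ across the face, where $t$ is a new vertex. Its two edges have weight zero, and $w_t=-\omega$. Add this path to the skeleton and pin $a,t,b$ to $\kappa$.
2. In the new face bordering $D_1$, place a copy of the whole medium in which all interior vertices of $D_2$ are identified with $t$.
3. In the new face bordering $D_2$, place a second copy in which all interior vertices of $D_1$ are identified with $t$.

Loops are discarded. Each identification contracts a path on the boundary of a disc, so the new graph is plane and connected. Each copy has nonnegative energy when its boundary values vanish, so the enlarged skeleton is again a skeleton.

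A feasible vector of the new instance defines two vectors $y^1,y^2$ on the old medium and its boundary, with $y^1=\kappa$ on $D_2$ and $y^2=\kappa$ on $D_1$. In the energy, $H$ has been replaced by
$$H(y^1)+H(y^2)-\kappa\omega .\tag{3}$$

**Theorem 7** (a) For every split, a feasible vector of the new instance yields, without comparisons, a feasible vector of the old instance with no larger energy.

(b) For some split the two instances have the same optimal value.

**Proof** (a) Put $y=y^1+y^2-\kappa\mathbf 1$ on the old medium and keep all other values. The vector $y$ has the given values on $D$. By subadditivity, $H(y)$ is at most (3). Now truncate and apply Theorem 3 to the old skeleton.

(b) Let $x$ be a minimizer of the old instance, and regard its values as colours. Consider the monochromatic components of the graph formed by $D$ and its medium. They partition $V(D)$ into blocks. Since they are disjoint connected subgraphs of a disc, no two blocks interlace on $D$.

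Draw $D$ as a regular $m$-gon. In each block, join cyclically consecutive members by segments. The diagonals so obtained do not cross. Extend them to a maximal noncrossing family of diagonals whose two ends have equal colours.

Every cell of this dissection has at most four corners. Indeed, suppose $v_1,\dots,v_5$ were distinct consecutive corners of a cell. The pairs $v_1v_3,\ v_3v_5,\ v_5v_2,\ v_2v_4,\ v_4v_1$ are diagonals of the cell and form an odd cycle. One of them has equal colours, contrary to maximality.

Take a closed cell containing the centre of the polygon. Each of its sides cuts off at most $m/2$ edges of $D$, and one of them cuts off at least $m/4$. That side is a diagonal $ab$. Let $\kappa=x_a=x_b$. Then $(a,b,\kappa)$ is a split.

No component of colour $1-\kappa$ meets both $D_1$ and $D_2$, since otherwise one of the segments of its block would cross $ab$. Let $y^2$ equal $1-\kappa$ on the components of that colour that meet $D_2$, and $\kappa$ elsewhere. Let $y^1$ equal $1-\kappa$ on the remaining components of that colour, and $\kappa$ elsewhere. Then $y^i=x$ on $D_i$ and $y^i=\kappa$ on the other path. Together with the other values of $x$, these vectors are feasible for the new instance.

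On the medium and its boundary,
$$x-\kappa\mathbf 1=(y^1-\kappa\mathbf 1)+(y^2-\kappa\mathbf 1).$$
The two summands have disjoint supports, and no edge joins these supports. Hence $H$ is additive on them, which says that $H(x)$ equals (3). With (a), this proves the claim. □

A scheme need not know the route that separates the two groups of components inside the medium. It only has to try the at most $2m^2$ triples $(a,b,\kappa)$.

### 3.5 The recursion

**Theorem 8** The energies on any planar graph with $n$ vertices have a scheme of cost $\exp(O(\sqrt{\log n\log\log n}))$.

**Proof** Put $s=\lceil2^{\sqrt{\log n\log\log n}}\rceil$. We may assume that $n$ is large, so that $2049\le s\le n$. Merge parallel edges and triangulate $G$ with edges of weight zero. Then $G$ is its own skeleton, and Theorem 6 gives a scheme of cost
$$O(\log n)\cdot(1+R(W_0,3n)),\qquad W_0=4\sqrt{3n}.\tag{4}$$

Consider an instance of size at most $N$ whose skeleton is a cycle with at most $W$ vertices, where $512s^2\le W\le W_0$. Let $d=\lfloor W/(32s^2)\rfloor\ge16$. As long as some face is longer than $d$, take one such face and split it, trying all splits. A face of length $m$ is replaced by two faces whose lengths sum to $m+4$ and are at least $m/4+2$.

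After $k\ge1$ splits there are $k+2$ faces. Each has length at least $d/4+2$, and their total length is at most $2W+4k$. Hence $k(d/4-2)\le2W$, which gives
$$k\le16W/d\le\min\{W,\,1024s^2\}.$$
So the process ends with at most $(2W^2)^{1024s^2}$ instances. Each has a skeleton with at most $2W$ vertices and faces of length at most $d$. Every medium is a contracted copy of one of the two original media, so each instance has size at most $N+k(N+2)\le s^3N$.

Solve all these instances side by side using Theorem 6. Note that $4\sqrt{2dW}\le W/s$. Convert their solutions by Theorem 7(a), and choose the best by (S3). By Theorem 7(b), applied at each split, the result is a minimizer. Thus, for an absolute constant $K$,
$$R(W,N)\le K\log n\cdot\big(s^2+R(W/s,\;s^3N)\big).\tag{5}$$

Starting from $(W_0,3n)$, after $j\le1+\log W_0/\log s$ applications of (5) the first argument is below $512s^2$. The size is then at most $3n(W_0s)^3=n^{O(1)}$. Theorem 4 bounds the remaining cost by $O(s^2\log n)$. With (4), the total cost is at most
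$$s^2\,(O(\log n))^{j+2}.$$
Its logarithm is $O(\log s+\log n\log\log n/\log s)=O(\sqrt{\log n\log\log n})$. □

## 4 Algorithm and its complexity

### 4.1 The outcome space algorithm

We state the chord and tangent method of [19] with zero tolerance. Let $z(y)=y_1y_2$. For nonzero $\lambda\ge0$, let $y(\lambda)$ be the lexicographically smallest minimizer of $\lambda^Ty$ on $Y$. It is a vertex of $Y$. We store it together with a 0-1 preimage and the supporting line with normal $\lambda$.

For stored vertices $c,d$ with $c_1<d_1$, let $q$ be the intersection of their supporting lines, and put
$$\mu(c,d)=\min\{z(c),z(q),z(d)\}.$$

**Algorithm 1**

*step 1* Compute $c=y(1,0)$ and $d=y(0,1)$. Set $\gamma\leftarrow\min\{z(c),z(d)\}$. Start the list with the pair $(c,d)$, or leave it empty if $c=d$.

*step 2* Delete every pair with $\mu(c,d)\ge\gamma$. If the list is empty, stop and return the point that attains $\gamma$.

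*step 3* Remove a pair $(c,d)$ with least $\mu$. Compute $\bar y=y(\lambda)$ for $\lambda=(c_2-d_2,\ d_1-c_1)$.

*step 4* If $\lambda^T\bar y<\lambda^Tc$, add $(c,\bar y)$ and $(\bar y,d)$ to the list and set $\gamma\leftarrow\min\{\gamma,z(\bar y)\}$. Go to *step* 2.

### 4.2 Complexity proof

**Theorem 9** There is an absolute constant $K_0$ with the following property. Let $G$ be planar with $n\ge4$ vertices, and put
$$h(n)=\exp\big(K_0\sqrt{\log n\log\log n}\big)=n^{o(1)}.$$

(a) The outcome set of any $p\ge2$ functions of the form (1) has at most $2^{(p-1)h(n)}$ vertices.

(b) For two positive factors, Algorithm 1 returns a global minimizer of $(SP_G)$ after at most $2^{h(n)+1}$ subproblems.

**Proof** Part (a) follows from Theorems 2 and 8.

For (b), the boundary of $Y$ between $c$ and $d$ lies in the triangle $cqd$. This triangle lies in the positive rectangle $[c_1,d_1]\times[d_2,c_2]$. By quasi-concavity, $\mu(c,d)$ bounds $z$ from below on it. So step 2 never discards a better vertex.

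If $\lambda^T\bar y=\lambda^Tc$ in step 4, then $[c,d]$ is an edge of $Y$, and it is never examined again. Otherwise $\bar y$ is a new vertex between $c$ and $d$. Every subproblem after the first two thus finds a new vertex or a new bounded edge. Their number is at most twice the number of vertices. Correctness follows from Theorem 1. □

**Deduction 1** For planar $G$ and rational data of length $L$, problem $(SP_G)$ can be solved exactly in time $2^{n^{o(1)}}L^{O(1)}$. Its decision version is not NP-hard unless the exponential time hypothesis [9] fails.

**Proof** Each subproblem is one minimum cut computation, with ties broken by a perturbation of $\lambda$ of polynomial length. All points $y(\lambda)$ are images of 0-1 vectors, so all numbers have polynomial length. A polynomial reduction from 3-SAT would then decide formulas of length $m$ in time $2^{m^{o(1)}}$. □

## 5 An example on the eight-neighbour grid

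Theorem 9 covers the four-neighbour pixel grid. Adding the diagonals preserves bounded degree and separators of size $O(\sqrt n)$, yet the theorem then fails. The construction below is a binary counter in the spirit of Carstensen [2].

**Example 1** For $\xi,\eta\in\{0,1\}^m$ and $\lambda\in[0,1]$, put $\gamma_j=2^{-(m+5)j}$ and
$$F_\lambda=\sum_{j=1}^m\gamma_j\Big[\xi_j\Big(2^{-j}+\sum_{i<j}2^{-i}(1-\eta_i)-\lambda\Big)+\eta_j\Big(\lambda-2^{-j}-\sum_{i<j}2^{-i}\xi_i\Big)\Big].$$
On 0-1 values, $-\xi_j\eta_i=(\xi_j-\eta_i)^+-\xi_j$. So $F_\lambda$ is an energy on $K_{m,m}$, and $F_\lambda=(1-\lambda)F_0+\lambda F_1$.

Given $\beta\in\{0,1\}^m$, take $\lambda=\sum_i2^{-i}\beta_i+2^{-m-1}$. Suppose a vector first differs from $(\xi,\eta)=(\beta,\mathbf 1-\beta)$ at index $j$. Its $j$-th term is larger by at least $2^{-m-1}\gamma_j$. The later terms change by at most $4\sum_{i>j}\gamma_i\le2^{-m-2}\gamma_j$. Hence $(\beta,\mathbf 1-\beta)$ is the unique minimizer.

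Now take the eight-neighbour grid on the integer points $(a,b)$ with $|a|,|b|\le2m+1$. Represent $\xi_j$ by the diagonal $a-b=2j$ and $\eta_i$ by the diagonal $a+b=2i+1$. These paths are disjoint, and they contain the adjacent points $(i+j,i-j)$ and $(i+j+1,i-j)$. Put the term coupling $\xi_j$ and $\eta_i$ on that edge, and put each linear term on one vertex of its path. Large edge weights along each path force all minimizers to be constant on it. Unused vertices get a positive weight.

Adding constants to $F_0$ and $F_1$ gives two positive factors whose outcome set has at least $2^m=2^{\Omega(\sqrt n)}$ vertices.

Table 1 collects the bounds for two factors.

**Table 1** Largest number of vertices of the outcome set

| Network | Lower bound | Upper bound |
|---|---|---|
| planar including $s,t$, which share a face | $n^{\Omega(\log n)}$ [5] | $n^{O(\log n)}$ [8] |
| $G$ planar, $s,t$ attached anywhere | $n^{\Omega(\log n)}$ [5] | $2^{n^{o(1)}}$ (Theorem 9) |
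| $G$ the square eight-neighbour grid | $2^{\Omega(\sqrt n)}$ (Example 1) | $2^{O(\sqrt n)}$ (separators) |

## 6 Concluding remark

We have bounded the exact version of the method of [19] on products of planar cut energies. Three comments are in order.

(1) The bound does not depend on the magnitudes of the weights, and it needs no monotonicity.

(2) Theorem 9(a) does not involve the product. It also bounds the breakpoints of parametric minimum cut in planar networks with arbitrarily many sources and sinks, on any closed parameter interval where the capacities are affine and nonnegative.

(3) We have not determined the true order of growth. By [5] it is not polynomial. Whether it is quasi-polynomial, and whether Theorem 9 holds for every class of graphs with an excluded minor, remain open.
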